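\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rel}{\mathrm{rel}}

\begin{document}

\begin{center}
\textbf{\Large Index Policies Are Not Asymptotically Optimal \\ \ \\ for the Weighted Age of Information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textbf{\large Abstract:} We consider the restart model, the restless bandit behind age of information scheduling and web crawling, with finitely many classes of arms, unreliable probes and a budget proportional to the number of arms. We show that Whittle's conjecture is false for this model. There is an instance on which the long-run average costs per arm of the Whittle Index Policy (WIP) and the Lagrangian Index Policy (LIP) stay bounded away from the optimum as the number of arms grows, for all initial conditions. More generally, every index rule fails on some instance if it depends only on the arm and the Lagrange multiplier, increases strictly with the age, and increases strictly and continuously with the weight. This holds for every budget fraction and for a class of age penalties that includes all powers. In the example for WIP and LIP, the optimal equilibrium is nondegenerate and locally stable. It is nevertheless occupied for an exponentially small fraction of the time, because many small fluctuations can be stored in the ages and released together, starting an oscillation that is much harder to stop than to start.

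\section{Introduction}

\subsection{Background}

In the restart model a controller watches $N$ information sources and probes $M$ of them in each time slot. A successful probe resets the age of a source, and the aim is to keep a weighted sum of the ages small. This is a basic scheduling problem for the age of information \cite{Kadota,Tripathi}, and a close relative describes web crawling \cite{AB}. It is a restless bandit in the sense of Whittle \cite{Whittle}, and an unusually well behaved one: each arm is indexable, threshold policies are optimal for it, and the Whittle index is explicit. Avrachenkov, Borkar and Shah \cite{ABS} computed for it the Lagrangian index as well, an index that goes back to \cite{Brown,GastLP}, and found in simulations that LIP and WIP perform alike.

Whittle conjectured that his policy becomes optimal as $N\to\infty$ with $M/N$ fixed. Weber and Weiss \cite{Weber} proved this when the mean field dynamics has a global attractor, and gave an indexable counterexample with an unstable equilibrium. The general optimality theorems for WIP and LIP retain the attractor hypothesis \cite{ABS,GastW,GastLP,Verloop}. Examples in which it fails can be found in \cite{GastW,Hong1,Hong3}, and policies of other kinds that do without it in \cite{Hong1,Hong2,Hong3}. Those examples use specially chosen transition matrices, and do not tell us what happens in the restart model.

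For that model the evidence has been positive. Kadota et al.\ \cite{Kadota} proved performance guarantees for WIP and Max-Weight, and observed nearly optimal behaviour. Tripathi and Modiano \cite{Tripathi} showed that WIP is exactly optimal for two reliable sources. For equal weights, truncated ages and any number of classes, Maatouk et al.\ \cite{Maatouk} proved that the optimal equilibrium is locally stable. They deduced asymptotic optimality from a recurrence assumption, which they checked numerically. Kriouile et al.\ \cite{Kriouile} removed that assumption for two classes, under a condition on the budget. To our knowledge, asymptotic optimality for a general number of classes has remained open.

We settle the weighted problem in the negative, and show that no other continuous monotone formula for the index repairs it. A second attractor of the mean field dynamics would not be enough for this. With unreliable probes the finite system moves between attractors, and its long-run cost is decided by the one that holds it longest. We therefore compare the exponential rates of entering and leaving, in the spirit of Freidlin and Wentzell \cite{FW}. The main new ingredient is a family of classes that makes the exponential cost of entering an oscillation as small as we please, while the cost of leaving it stays bounded below. The mechanism is reminiscent of synchronization by common noise \cite{Teramae}, although we use no result from that subject.

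The next subsection fixes the model and states the theorem. Section~\ref{sec:relax} collects the facts we need about the Lagrangian relaxation. Section~\ref{sec:example} builds the example, and Section~\ref{sec:asympt} analyses it and completes the proof. The Appendix gives a policy that attains the relaxed bound. Apart from elementary facts about finite Markov chains and sums of independent indicators, the article is self-contained.

\subsection{Model Formulation and Index Policies}

Arm $i$, $1\le i\le N$, has a weight $w_i>0$, a success probability $p_i\in(0,1)$ and an age $X^i_t\in\{1,2,\ldots\}$. We write $q_i=1-p_i$, and $U^i_t=1$ if the arm is probed at time $t$, $U^i_t=0$ otherwise. Probes succeed independently, and
$$
X^i_{t+1}=\begin{cases}1, & \text{if arm $i$ is probed successfully at time $t$},\\ X^i_t+1, & \text{otherwise}.\end{cases}
$$
The \emph{penalty} $c$ is a positive, strictly increasing function of the age with $c(x+1)/c(x)\to1$. The weighted age of information is the case $c(x)=x$. Other examples are $x^a$ with $a>0$, and the probability $1-e^{-ax}$ that a stored web page is stale. The problem is as follows.\\

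\noindent \textbf{($P_0$)} Minimize
$$
J_N:=\limsup_{n\to\infty}\frac1n E\left[\sum_{t=0}^{n-1}\sum_{i=1}^N w_i\,c(X^i_t)\right]
$$
over nonanticipative policies, subject to $\sum_iU^i_t=M$ for all $t$.\\

The initial ages are arbitrary and deterministic, and $J_N^*$ denotes the infimum. An \emph{instance} consists of finitely many classes $k$, with parameters $(p_k,w_k)$ and proportions $\beta_k>0$, and a budget fraction $\alpha\in(0,1)$. We let $N\to\infty$ in any way such that $M/N\to\alpha$ and the fraction of arms in class $k$ tends to $\beta_k$.

Whittle's relaxation imposes the budget only on average. Charging a price $\lambda$ per probe then decouples the arms. For one arm with parameters $(p,w)$ the optimality equation, normalized by $V(1)=0$, is
\begin{equation}\label{bellman}
g+V(x)=w\,c(x)+\min\{V(x+1),\ \lambda+qV(x+1)\}.
\end{equation}
The advantage of probing at age $x$ is thus
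\begin{equation}\label{gamma}
\gamma(x):=pV(x+1)-\lambda .
\end{equation}
Its value at the Lagrange multiplier $\lambda=\lambda_*$ is the \emph{Lagrangian index} of \cite{ABS}, written for costs instead of rewards. The \emph{Whittle index} is the price at which $\gamma(x)$ vanishes, namely \cite{Tripathi}
\begin{equation}\label{whittle}
W(x)=wp\sum_{y=1}^x\big(\Phi(x+1)-c(y)\big),\qquad \Phi(x):=\sum_{j\ge0}pq^jc(x+j).
\end{equation}
For $c(x)=x$ this is $w\,(x+px(x-1)/2)$.

By an \emph{index rule} we mean a real function $\I(x,p,w,\lambda)$, defined at least for $0<\lambda<\sup_xW(x)$, which is strictly increasing in $x$, and continuous and strictly increasing in $w$. It may also depend on $c$ and $\alpha$. Its policy probes the $M$ arms with the largest values of $\I(X^i_t,p_i,w_i,\lambda_*)$. Both $W$ and $\gamma$ are index rules (Lemma~\ref{lem:index}). So are the myopic index $wp\,(c(x+1)-c(1))$ and the Max-Weight index $wp\,x(x+2)$ of \cite{Kadota}.

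\begin{theorem}\label{thm:main}
Fix a penalty $c$ and $\alpha\in(0,1)$. For every index rule there is an instance with budget fraction $\alpha$ on which its policy satisfies
$$
\liminf_{N\to\infty}\frac{J_N-J_N^*}{N}>0,
$$
whatever the initial ages and the tie-breaking rule. There is a single instance on which this holds for both WIP and LIP.
\end{theorem}

On these instances $J_N^*/N$ has a finite positive limit, so that $\liminf_NJ_N/J_N^*>1$ as well.

\section{Lagrangian Relaxation of the Restart Model}
\label{sec:relax}

\subsection{Whittle and Lagrangian Indices}

The calculation below is standard, see \cite{ABS,Tripathi}. We include it to verify monotonicity. Note that $\Phi$ is strictly increasing, that $\Phi(x)=pc(x)+q\Phi(x+1)$, and that $c<\Phi\le Cc$ for a constant $C$. Hence $W$ is strictly increasing, with $W(0)=0$. \emph{Threshold $T$} is the policy that probes an arm exactly when its age is at least $T$. Its probing rate is
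$$
\rho(T):=\frac1{1+p(T-1)} .
$$

\begin{lemma}\label{lem:index}
If $W(T-1)\le\lambda\le W(T)$, then \eqref{bellman} has a solution with $V=O(c)$ in which threshold $T$ attains the minimum, and
\begin{equation}\label{gammaT}
\gamma(x)=\rho(T)\,\big(W(x)-\lambda\big)\qquad\text{for }x\in\{T-1,T\}.
\end{equation}
Both $W$ and $\gamma$ are index rules.
\end{lemma}

\begin{proof}
Put $\bar c=\rho(T)\big(p\sum_{y<T}c(y)+\Phi(T)\big)$, a weighted mean of $c(1),\ldots,c(T-1),\Phi(T)$. Let $g=w\bar c+\rho(T)\lambda$ and
$$
V(x)=\sum_{y<x}\big(g-wc(y)\big)\quad(x\le T),\qquad V(x)=\frac{w\Phi(x)+\lambda-g}{p}\quad(x\ge T).
$$
The two expressions agree at $T$. They satisfy \eqref{bellman} with the minimum replaced by its first argument for $x<T$ and by its second for $x\ge T$.

For $x\ge T-1$ we have $\gamma(x)=w\Phi(x+1)-g$. This is strictly increasing, and substituting $g$ gives \eqref{gammaT}. In particular $g\ge w\Phi(T)$, so $\gamma(x)-\gamma(x-1)=p(g-wc(x))>0$ for $x<T$. Thus $\gamma$ is strictly increasing with $\gamma(T-1)\le0\le\gamma(T)$, which proves \eqref{bellman}.

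For fixed $T$, $\gamma(x)$ is affine in $w$. Its slope is $\Phi(x+1)-\bar c>0$ if $x\ge T$, and $p\sum_{y\le x}(\bar c-c(y))>0$ if $x<T$. When $\lambda=W(T)$, the formulas for $T$ and $T+1$ give the same $g=w\Phi(T+1)$ and the same $V$. So $\gamma$ is continuous and strictly increasing in $w$. For $W$ this is clear.
\end{proof}

\subsection{Nondegenerate Instances}

We normalize the multiplier to $1$. Call an instance \emph{nondegenerate} if there are integers $T_k\ge1$ and one class $k_*$, the \emph{neutral} class, such that
\begin{gather}
W_{k_*}(T_{k_*})=1,\qquad W_k(T_k-1)<1<W_k(T_k)\quad(k\ne k_*),\label{nd1}\\
\beta_{k_*}\rho_{k_*}(T_{k_*}+1)<\alpha-\sum_{k\ne k_*}\beta_k\rho_k(T_k)<\beta_{k_*}\rho_{k_*}(T_{k_*}).\label{nd2}
\end{gather}
The slope of the concave dual function $\sum_ig_i(\lambda)-\lambda M$ is the total probing rate minus $M$. For large $N$ it changes sign strictly at $\lambda=1$. Hence $\lambda_*=1$, and the relaxed value is $J_N^{\rel}=\sum_ig_i(1)-M$.

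An arm of class $k$ is \emph{early}, \emph{due} or \emph{overdue} according as its age is less than, equal to or greater than $T_k$. Its \emph{reduced age} is $\min\{X,T_k+1\}$. The \emph{reduced state} $Z_t$ lists the fractions of arms by class and reduced age. Under threshold $T_k$ the reduced age is a finite, irreducible and aperiodic Markov chain. We call its stationary law the \emph{equilibrium} of the class. An \emph{error} is an action on a non-neutral arm that disagrees with threshold $T_k$.

\begin{lemma}\label{lem:necessary}
Consider a nondegenerate instance.
\begin{enumerate}
\item[(a)] $J_N^*\ge J_N^{\rel}$ and $J_N^*-J_N^{\rel}=o(N)$.
\item[(b)] Suppose that some policies have $J_N-J_N^*=o(N)$ along a subsequence. Then there are horizons $n_N\to\infty$, which may be taken larger than any prescribed sequence, with the following property. At an independent time $\tau$, uniform on $\{0,\ldots,n_N-1\}$, the number of errors is $o(N)$ and the empirical law of each non-neutral class tends to its equilibrium, both in probability along the subsequence.
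\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{gammaT} and \eqref{nd1}, an error exceeds the minimum in \eqref{bellman} by at least some $\gamma_0>0$. Let $e_t$ be the number of errors at time $t$. Summing \eqref{bellman} over arms and times gives
$$
\sum_{t<n}\sum_iE[w_ic(X^i_t)]\ \ge\ nJ_N^{\rel}+\gamma_0\sum_{t<n}E[e_t]+\sum_iE\big[V_i(X^i_0)-V_i(X^i_n)\big].
$$
If $J_N<\infty$, the expected cost at time $n$ is bounded along an infinite set of $n$. Since $V_i=O(c)$, so is the last sum. This proves $J_N^*\ge J_N^{\rel}$. The matching upper bound is proved in the Appendix.

In case (b), the same inequality lets us choose $n_N$ arbitrarily large with $E[e_\tau]=o(N)$. Fix $h$. The laws of $\tau$ and $\tau-j$, $j\le h$, differ by at most $h/n_N$ in total variation, so the expected number of errors in $[\tau-h,\tau]$ is $o(N)$. At time $\tau-h$ start a copy of each non-neutral arm that follows its threshold and uses the same success variables. An arm agrees with its copy until its first error. The copies are conditionally independent, and their laws after $h$ steps tend to equilibrium as $h\to\infty$, uniformly in the starting point. Let $N\to\infty$ and then $h\to\infty$.
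\end{proof}

\section{Construction of the Example}
\label{sec:example}

\subsection{Outline}

Suppose that the classes are ranked. A policy is \emph{ordered} if it prefers overdue arms to due arms, prefers due arms to early arms, and follows the ranking among due arms. The weights will be chosen last, so as to make the index policy ordered. Until then a class is specified by $p$, $T$ and a \emph{mass} $m$, meaning that it has $\nu m+o(\nu)$ arms for a large parameter $\nu$ proportional to $N$. There are three kinds of classes.
\begin{enumerate}
\item The \emph{oscillator} classes, when made to postpone their due arms in a certain periodic pattern, bunch together and produce a periodic demand for probes.
\item The \emph{trigger} classes start this process. One after another, each is bunched by fluctuations of its own small size, whose large deviation cost is quadratic in that size. The bunches are timed to come back together.
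\item The \emph{buffers} absorb variations in demand, in such a way that each other class is postponed exactly when demand exceeds a preset level. The levels are chosen so that the periodic demand reproduces the pattern that caused it.
\end{enumerate}

\subsection{Response of a Single Class}

A \emph{schedule} is a function $\chi:\Z\to\{0,1\}$ that vanishes for all sufficiently negative $t$. An arm \emph{follows} $\chi$ if it is probed exactly when it is overdue, or when it is due and $\chi(t)=0$. Let all arms of a class follow $\chi$, starting from equilibrium in the remote past. The expected mass $a(t)$ probed at time $t$ is called the \emph{load} of the class. Initially it equals the \emph{flux} $f:=m\rho(T)$. We shall specify the flux instead of the mass.

The due mass at time $t$ is $pa(t-T)$. The overdue arms are those that failed or were postponed at time $t-1$. Hence
\begin{equation}\label{load}
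a(t)=q\,a(t-1)+p\,(1-\chi(t))\,a(t-T)+p\,\chi(t-1)\,a(t-T-1).
\end{equation}

We identify subsets of, and functions on, $\Z_{24}$ with their periodic extensions to $\Z$. For $H\subset\Z_{24}$ put
$$
\Gamma(t)=t+T+I\{t+T\in H\}\pmod{24}.
$$
Let $\pi$ be the stationary law of the irreducible chain on $\Z_{24}$ that moves from $t$ to $t+1$ with probability $q$ and to $\Gamma(t)$ with probability $p$. It depends on $T$ only through $T\bmod24$.

\begin{lemma}\label{lem:response}
Suppose that $\chi(t)=I\{t\in H\}$ for $t\ge s$.
\begin{enumerate}
\item[(a)] $a(t)-24\bar a\,\pi(t)\to0$ as $t\to\infty$, for some $\bar a\in[(1-1/T)f,\,f]$.
\item[(b)] If $a(t)\le C$ for $t<s$, then $a(t)\le2C/\min\pi$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Observed every $24$ steps from time $s$, the reduced age is a finite Markov chain. The overdue state can be reached from everywhere and has a loop. So $a$ approaches a periodic solution of \eqref{load}. On periodic sequences, \eqref{load} is the balance equation for $\pi$, so the limit has the form $24\bar a\pi$. Averaging the identity
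$$
m=a(t)+p\sum_{j=1}^{T-1}a(t-j)+p\chi(t)a(t-T)
$$
gives $\bar a(1+p(T-1))\le m\le\bar a(1+pT)$, which proves (a).

For (b), we have $a(t)\le2C\le 2C\pi(t)/\min\pi$ for $t\le s$. For $t>s$ both $a$ and $\pi$ satisfy \eqref{load}, whose coefficients are nonnegative. So the bound $a\le2C\pi/\min\pi$ persists.
\end{proof}

\subsection{The Oscillator}

Define a profile $\ell$ on $\Z_{24}$ by
\begin{gather*}
\ell(0)=88,\qquad \ell(1)=170,\\
\ell(t)=100-t\ \ (2\le t\le17),\qquad \ell(t)=0\ \ (18\le t\le23).
\end{gather*}
For $2\le d\le17$ let $\theta_d=100.5-d$ and $H_d=\{t:\ell(t)>\theta_d\}$. We use sixteen types of classes, listed below with a set $C_d$ and a height $h_d$.
$$
\begin{array}{c|c|c|c|c}
\text{type }d & T\bmod 24 & H_d & C_d & h_d\\ \hline
2,\ldots,8,\ 10,\ 11 & -1 & \{1,\ldots,d-1\} & \{d\} & 100-d\\
9 & -1 & \{1,\ldots,8\} & \{9\} & 8\\
12 & 12 & \{1,\ldots,11\} & \{0,12\} & 88\\
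13 & 11 & \{0,\ldots,12\} & \{1,13\} & 87\\
14,\ 15,\ 16 & -1 & \{0,\ldots,d-1\} & \{d\} & 100-d\\
17 & 7 & \{0,\ldots,16\} & \{1,9,17\} & 83
\end{array}
$$
Put $f_d=h_d|C_d|/24$. From the table,
\begin{equation}\label{table}
\sum_dh_dI\{t\in C_d\}=\ell(t),\quad F_0:=\sum_df_d=\frac{1706}{24}\in(71,\,71.1),\quad\max_df_d<10.4 .
\end{equation}

\begin{lemma}\label{lem:cycles}
As $q\to0$, the stationary law $\pi_d$ for type $d$ and the set $H_d$ tends to the uniform law on $C_d$.
\end{lemma}

\begin{proof}
Let $T\equiv-1$. The chain then moves only between neighbours on the circle, so the net flow
$$
q\pi_d(t)-p\,I\{t\notin H_d\}\,\pi_d(t+1)
$$
from $t$ to $t+1$ does not depend on $t$. Taking $t\in H_d$ shows that the flow is positive and that $\pi_d$ is constant on $H_d$. Taking $t\notin H_d$ then gives $\pi_d(t+1)\le q/p$. This bound covers the first point of the interval $H_d$, hence all of $H_d$, and it covers every point outside $H_d$ except $d$.

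For the other three types, every limit point of $\pi_d$ is invariant under $\Gamma$. It is therefore enough to check that $C_d$ is the only cycle of $\Gamma$.
\begin{itemize}
\item For $d=12$, $\Gamma(t)=t+12$, except that $\Gamma(t)=t+13$ on $\{13,\ldots,23\}$. This set contains every residue modulo $12$ but $0$. So along any orbit the residue increases until it equals $0$.
\item For $d=13$, $\Gamma(t)=t+12$, except that $\Gamma(t)=t+11$ on $\{2,\ldots,12\}$. In the same way, the residue modulo $12$ decreases until it equals $1$.
\item For $d=17$, $\Gamma(t)=t+8$, except that $\Gamma(t)=t+7$ on $\{10,\ldots,16\}$. The residue modulo $8$ decreases until it equals $1$.\qedhere
\end{itemize}
\end{proof}

The trigger will be able to add load, but not to remove it. So the oscillator must not overshoot while it settles. We arrange this by splitting it into small copies that settle one at a time.

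\begin{lemma}\label{lem:osc}
There are finitely many classes, each of one of the above types and with total flux $F_0$, and a time $t_1\ge1$, with the following property. If the classes of type $d$ follow the schedule $I\{t\ge0,\ t\in H_d\}$, then their total load $L_0$ satisfies
$$
L_0(t)\le\max\{\ell(t),82\}+0.05\quad(t\ge0),\qquad |L_0(t)-\ell(t)|\le0.05\quad(t\ge t_1).
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cycles} and \eqref{table}, we can fix $q\in(0,0.005)$ such that $|\sum_d24f_d\pi_d-\ell|\le0.01$. A \emph{copy} consists of one class of each type $d$, with this $q$, flux $f_d$, and some $T\ge10^5$ of the listed residue. By Lemma~\ref{lem:response}, the load of a copy is within $0.03$ of $\ell$ after a finite settling time. It is always bounded by a constant $C_0$ that does not depend on the values of $T$.

For $0\le t<T$, equation \eqref{load} for type $d$ reads
$$
a(t)=qa(t-1)+pf_d\big(1-\chi(t)+\chi(t-1)\big).
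$$
By induction $a(t)\le2f_d$. The schedule drops from $1$ to $0$ only at $t\equiv d$, so $a(t)\le f_d(1+q+I\{t\equiv d\})$. By \eqref{table}, the load of a copy is thus below $82$ as long as $t$ is smaller than all of its sixteen values of $T$.

Take $n\ge50C_0$ copies, choosing the values of $T$ in each to exceed the settling times of all previous ones, and divide all fluxes by $n$. At any time, every copy but at most one has either settled or is still in the initial stage just described. The remaining copy contributes at most $C_0/n\le0.02$. Let $t_1$ be a time by which all copies have settled.
\end{proof}

For $t\ge0$ define the \emph{target load} $y$ and the \emph{missing load} $u$ by
$$
y(t)=\begin{cases}\max\{\ell(t),82\},&t<t_1,\\ \ell(t),&t\ge t_1,\end{cases}
\qquad
u(t)=\begin{cases}(y(t)-L_0(t))^+,&t<t_1,\\ 0,&t\ge t_1.\end{cases}
$$
Then $S:=\sum_tu(t)$ is finite and positive, and
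\begin{equation}\label{target}
|L_0(t)+u(t)-y(t)|\le0.05\qquad(t\ge0).
\end{equation}

\subsection{The Trigger}

Put $H_{18}=\{0,\ldots,17\}$. The next lemma supplies the missing load after a preparation that is arbitrarily small in the sense of squares.

\begin{lemma}\label{lem:trigger}
For every $\varepsilon>0$ there are classes $r=1,\ldots,R$, with total flux $F_1<1/2$, and schedules $\chi_r$, whose total load $L_1$ satisfies
\begin{equation}\label{trigger}
\sum_{t<0}\big(L_1(t)-F_1\big)^2\le\varepsilon,\qquad |L_1(t)-u(t)|\le0.05\quad(t\ge0).
\end{equation}
For $t<0$ we have $\chi_1(t)\le\cdots\le\chi_R(t)$. Each $\chi_r(t)$ equals $1$ for $0\le t<t_1$ and $I\{t\in H_{18}\}$ for $t\ge t_1$. The total mass can be made arbitrarily large.
\end{lemma}

\begin{proof}
\emph{Step 1: one class.} Fix an integer $Q\ge2$ and put $q=1/(2Q(Q+1))$. Take an integer \emph{release time} $v\in[0,t_1)$, an integer $D>t_1+Q$, and a multiple $T>D+t_1$ of $24$. Let
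$$
s_j=v-1-(Q-j)(T+1),\qquad 1\le j\le Q-1 .
$$
For $t<t_1$, set $\chi(t)=1$ if $t$ is one of the $s_j$ or if $t\ge v-T=s_{Q-1}+2$, and $\chi(t)=0$ otherwise. For $t\ge t_1$, set $\chi(t)=I\{t\in H_{18}\}$. We claim that the load $a$ of a class with flux $1$ has these properties:
\begin{enumerate}
\item[(i)] $a(t)\le Q+1$ for $t<t_1$, and $|a(t)-Q\,I\{t=v\}|\le2$ for $v-T\le t<t_1$;
\item[(ii)] $\sum_{t<0}|a(t)-1|\le2Q^2$;
\item[(iii)] $\max_{-D\le t<-Q}|a(t)-1|\to0$ as $T\to\infty$;
\item[(iv)] $a(t)\le25$ for $t_1\le t\le D$ and for all large $t$, and $\sup_ta(t)\le K_Q$ for a constant depending only on $Q$.
\end{enumerate}

Let $G(s,t)$ be the probability that an arm which follows $\chi$ and is probed at time $s$ is also probed at time $t\ge s$. The function $a-1$ satisfies \eqref{load} with the extra term $p(\chi(t-1)-\chi(t))$ on the right. By linearity,
\begin{equation}\label{green}
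a(t)-1=p\sum_{s\le t}\big(\chi(s-1)-\chi(s)\big)G(s,t).
\end{equation}
For $t<t_1$ at most $2Q-1$ terms are nonzero, each with $s\in[s_j,s_j+2]$ for some $j$. After $Q$ successes, an arm probed at such a time $s$ is not probed again before $s_1+QT=v+T-Q\ge t_1$. Hence $\sum_{t<t_1}G(s,t)\le Q/p$, which gives (ii).

For the same reason, replacing $p$ by $1$ changes $G(s,t)$ by at most $Qq$ when $t<t_1$. So the solution $a^\circ$ of \eqref{load} with $p=1$ satisfies $|a-a^\circ|\le(2Q-1)(Q+1)q<1$ before $t_1$. This solution is explicit. The arms postponed at $s_j$ join the unit mass due at $s_j+1$, and the merged bunch is next due at $s_j+1+T$, which is $s_{j+1}$ if $j<Q-1$. Thus $a^\circ(s_j+1)=j+1$. The final bunch is due at $v-1$ and is postponed, so $a^\circ(v)=Q$. At all other times before $t_1$, $a^\circ$ is $0$ or $1$. This gives (i).

Consider an arm probed at $s\in[s_j,s_j+2]$. After $Q-j$ successes it is not probed before $s_j+(Q-j)T\ge-Q$. After fewer successes and $k$ failures, its next probe occurs by time $v-T+k$. So a probe in $[-D,-Q)$ requires at least $T-D-t_1$ failures before the $Q$-th success. The probability of this tends to $0$, and (iii) follows from \eqref{green}.

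For $t_1\le t\le D$, both $t-T$ and $t-T-1$ lie in $[v-T,0)$. By (i) and \eqref{load}, $a(t)\le qa(t-1)+4$, so $a(t)\le5$ there. The rest of (iv) is Lemma~\ref{lem:response}, where $\pi$ depends only on $Q$ because $T\equiv0$.\\

\emph{Step 2: many classes.} Let $f>0$. For each $v\in[0,t_1)$ take $\lceil u(v)/(Qf)\rceil$ classes of flux $f$ with release time $v$. Number all these classes $1,\ldots,R$, and write $fa_r$ for their loads. Then $F_1=Rf\le S/Q+t_1f$.

Start with $D_1=t_1+Q+1$. Given $D_r$, choose $T_r$ as in Step 1 with $D=D_r$, so large that the maximum in (iii) is at most $1/R$. Then choose $D_{r+1}>D_r$ such that $\chi_r(t)=0$ for $t<-D_{r+1}$ and $a_r(t)\le25$ for $t>D_{r+1}$. If $r<R$ and $\chi_r(t)=1$ with $t<0$, then $t\ge-D_{r+1}>t_1-T_{r+1}$, so $\chi_{r+1}(t)=1$. This is the asserted monotonicity.

At a given time $t$, at most one $r$ has $D_r<|t|\le D_{r+1}$. For $t<-Q$ that class has $|a_r-1|\le Q$, and every other class has $|a_r-1|\le1/R$. Hence $|L_1-F_1|\le(Q+1)f$ for $t<-Q$. For $-Q\le t<0$, (i) gives $|L_1-F_1|\le F_1$. Together with (ii),
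$$
\sum_{t<0}(L_1(t)-F_1)^2\le(Q+1)f\cdot2Q^2F_1+QF_1^2 .
$$
For $t\ge0$ we use (i) before $t_1$ and (iv) afterwards, again with at most one exceptional class, and obtain
$$
|L_1(t)-u(t)|\le25F_1+(Q+K_Q)f .
$$
As $f\to0$, the upper limits of these two bounds are at most $S^2/Q$ and $25S/Q$. So choose $Q$ large and then $f$ small. Finally, $T_R$ can be taken as large as we like, and the mass of class $R$ tends to infinity with it.
\end{proof}

\subsection{The Buffers and the Ranking}

Set $\kappa=10^{-8}$ and apply Lemma~\ref{lem:trigger} with $\varepsilon=\kappa/40$. Fix $t_0<0$ such that all schedules vanish for $t\le t_0$. Put $L=L_0+L_1$ and $F=F_0+F_1\in(71,72)$. Extend the levels $\theta_2,\ldots,\theta_{17}$ by
$$
\theta_1\ge200,\qquad\theta_{18}=F,\qquad\theta_{19}=-1 .
$$
Let $\G_d$, $2\le d\le17$, be the group of oscillator classes of type $d$, and $\G_{18}$ the group of trigger classes. By the definition of the schedules, \eqref{target} and \eqref{trigger}, for all $t\ge0$,
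\begin{equation}\label{consistent}
\G_d\text{ has schedule }I\{y(t)>\theta_d\},\quad |L(t)-y(t)|\le0.1,\quad |y(t)-\theta_d|\ge0.5 .
\end{equation}

Let $\sigma=10^{-5}$, and take $\delta\in(0,10^{-4}]$ with $|t_0|\delta^2\le\varepsilon$. For $1\le d\le18$, the \emph{buffer} $\B_d$ is a class with $T=1$, success probability $\sigma$ and mass
$$
m_d=b_d+\frac{b_d+\delta}{\sigma},\qquad\text{where }b_d=\theta_d-\theta_{d+1}.
$$
If mass $x$ of this buffer is left unprobed, its expected due mass in the next slot is
\begin{equation}\label{buffer}
\sigma(m_d-x)=b_d+\delta+\sigma(b_d-x),
\end{equation}
which hardly depends on $x$. The ranking, from highest to lowest, is
$$
\B_1,\ \G_2,\ \B_2,\ \G_3,\ \ldots,\ \B_{17},\ \G_{18},\ \B_{18}.
$$
Within $\G_{18}$ the order is $1,\ldots,R$. Within the other groups we fix any order.

The budget has mass $\sum_dm_d-1$. We take the trigger mass so large that the ratio of budget to total mass is below $\alpha$ when $\theta_1=200$. This is possible because the buffer masses are then bounded by an absolute constant. The ratio is continuous in $\theta_1$ and tends to $1$, so we can choose $\theta_1$ to make it equal to $\alpha$. The proportions $\beta_k$ are the normalized masses. From now on $\nu$ is $N$ divided by the total mass, and all counts, including $Z_t$, are divided by $\nu$.

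Let $z^*$ be the reduced state in which $\B_{18}$ has due mass $b_{18}+\delta$ and every other class is in equilibrium. Since $b_{18}=F+1$, an ordered policy at $z^*$ probes all due and overdue arms except for a due mass $b_{18}$ of $\B_{18}$. By \eqref{buffer}, the expected next state is again $z^*$. The mass probed in $\B_{18}$ is $(b_{18}+\delta)/\sigma$, which lies strictly between $m_{18}/(1+\sigma)$ and $m_{18}$. This is condition \eqref{nd2} with $k_*=\B_{18}$.

\section{Asymptotic Suboptimality}
\label{sec:asympt}

\subsection{Starting and Stopping the Oscillation}

In this subsection the system of Section~\ref{sec:example} is run by an arbitrary ordered policy, and $\nu$ is large. The \emph{actual load} is the mass of oscillator and trigger arms that the policy probes.

Suppose that the budget lies strictly between the overdue mass and the combined due and overdue mass. Then the policy probes all overdue arms and fills the remaining places by rank. The masses it probes are therefore continuous functions of $Z_t$ and $M/\nu$. The next reduced state is determined by $Z_t$ and the numbers of successes in the classes, which are independent binomial variables. All estimates below hold conditionally on the past, and the time origin is immaterial.

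Define a path $z(t)$, $t_0\le t\le0$, with $z(t_0)=z^*$ as follows. The oscillator and trigger classes have their expected states under their schedules. The buffers $\B_1,\ldots,\B_{17}$ stay in equilibrium. For $t>t_0$, the due mass of $\B_{18}$ is $b_{18}+\Delta(t)$, where $\Delta(t)=L_1(t)-F_1$ for $t<0$ and $\Delta(0)=0$.

\begin{lemma}\label{lem:enter}
There is a neighbourhood $\A$ of $z^*$, on which the actual load lies in $(70,73)$, such that from any state $Z_{t_0}\in\A$,
$$
P\big(\|Z_0-z(0)\|_1\le10^{-3}\big)\ge e^{-\kappa\nu/4}.
$$
\end{lemma}

\begin{proof}
At $z(t)$, $t_0\le t<0$, consider the following action. The oscillator and trigger classes obey their schedules, and all buffer arms are probed except for a due mass $b_{18}+\Delta(t)=L(t)+1$ of $\B_{18}$. This uses exactly the budget. At $t=t_0$ no other due arms are left out. For $t>t_0$, the due arms left out are all those of $\B_{18}$ and of the trigger classes with $\chi_r(t)=1$. By Lemma~\ref{lem:trigger}, these classes form a bottom segment of the ranking. So this is the action of the ordered policy, and the continuity noted above holds near $z(t)$.

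The expected next state agrees with $z(t+1)$ in every class but $\B_{18}$. In that class, by \eqref{buffer}, the mass of successes has to differ from its mean by
$$
\xi_t=\Delta(t+1)+\sigma\Delta(t)-\delta .
$$
Let $\mu$ be the mass probed in $\B_{18}$. By Stirling's formula, this deviation has exponential rate $\mu\,\mathrm{KL}(\sigma+\xi_t/\mu\,\|\,\sigma)$, where $\mathrm{KL}$ is the relative entropy of Bernoulli laws. The rate is at most $\xi_t^2/(\mu\sigma(1-\sigma))\le\xi_t^2$, since $\mu\sigma\ge70$. The other classes obey the law of large numbers.

By continuity, for every neighbourhood of $z(t+1)$ there is therefore a neighbourhood of $z(t)$ from which it is reached in one step with probability at least $\exp(-\nu(\xi_t^2+\varepsilon/|t_0|))$, for large $\nu$. Apply this backwards from $t=-1$ to $t=t_0$. By \eqref{trigger},
$$
\sum_t\xi_t^2+\varepsilon\le3(2\varepsilon+|t_0|\delta^2)+\varepsilon\le10\varepsilon=\kappa/4 .
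$$
Finally, the actual load at $z^*$ is $F$, so we can shrink $\A$ to keep it in $(70,73)$.
\end{proof}

\begin{lemma}\label{lem:stay}
If $\|Z_0-z(0)\|_1\le10^{-3}$, then with probability at least $1/2$ the actual load is within $0.3$ of $y(t)$ for all $0\le t\le\lceil e^{\kappa\nu/2}\rceil$.
\end{lemma}

\begin{proof}
At time $0$ start a copy of each oscillator and trigger arm that follows its schedule and uses the same success variables. Let $\widetilde L_t$ be the mass of copies probed at time $t$. The copies are independent. Markov kernels contract the $\ell^1$ norm, so $|E\widetilde L_t-L(t)|\le10^{-3}$ for all $t\ge0$.

Call a time $t$ \emph{good} if $|\widetilde L_t-y(t)|\le0.3$, the due mass of $\B_d$ is within $0.005$ of $b_d$ for each $d\ge2$, and the due mass of $\B_1$ is at least $100$. The conditions on the buffers hold at time $0$.

Suppose that $t$ is good and that the arms agree with their copies at time $t$. Probe them as their copies are probed. To meet the budget, a buffer mass $\widetilde L_t+1+o(1)$ must be left unprobed. Take it from the due buffer arms, starting with the lowest rank. There are enough of them, since their mass exceeds $199$. The due buffer arms ranked below $\G_d$ have mass within $0.1$ of
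$$
b_d+\cdots+b_{18}=\theta_d+1 .
$$
By \eqref{consistent}, if $y(t)>\theta_d$ then all of them are left out, and so are the due arms of $\G_d$. If $y(t)<\theta_d$, then the due arms of $\G_d$ and all due buffer arms above it are probed. Thus this action respects the ranking, and it is the action of the ordered policy, up to the choice of due arms within one buffer. By induction, the arms agree with their copies, and the actual load equals $\widetilde L_t$, until the first time that is not good.

By Bernstein's inequality, a sum of independent indicators with mean at most $200\nu$ deviates from its mean by more than $0.004\nu$ with probability at most $2e^{-\kappa\nu}$. This applies to $\nu\widetilde L_t$. It also applies to the buffers in the slot after a good time. Indeed, by \eqref{buffer}, the conditional mean of the due mass of $\B_d$ is then within $10^{-3}$ of $b_d\le73$ for $d\ge2$. For $\B_1$ it is at least $101$, and we apply the inequality to a subset of the probes if the mean exceeds $200$. Hence any given time is the first one that is not good with probability at most $38e^{-\kappa\nu}$. A union bound finishes the proof.
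\end{proof}

The exponent $\kappa$ in this proof depends only on a bound for the load. It is unaffected by the number of trigger classes and by their masses, which is why it could be fixed before them.

\begin{theorem}\label{thm:rare}
For large $\nu$, under any ordered policy and from any initial ages,
$$
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}P(Z_t\in\A)\le2|t_0|\,e^{-\kappa\nu/4}.
$$
\end{theorem}

\begin{proof}
Put $h=\lceil e^{\kappa\nu/2}\rceil$. Let $\mathcal E_t$ be the event that $Z_t\in\A$ and $Z_s\notin\A$ for all $s\in[t+|t_0|,\,t+h]$. Every value of $y$ is either $0$ or at least $82$, whereas the actual load on $\A$ lies in $(70,73)$. So Lemmas~\ref{lem:enter} and~\ref{lem:stay} give
$$
P(\mathcal E_t)\ge\tfrac12e^{-\kappa\nu/4}P(Z_t\in\A).
$$
If both $\mathcal E_t$ and $\mathcal E_s$ occur and $t<s\le t+h$, then $s<t+|t_0|$. Thus at most $|t_0|$ of any $h$ consecutive events occur, and the upper time average of $P(\mathcal E_t)$ is at most $|t_0|/h$.
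\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p\in(0,1)$ and $T\ge1$, let $w^\circ(p,T)$ be the \emph{critical weight}, at which $W(T)=1$. Put
$$
\iota(p,T)=\I\big(T,p,w^\circ(p,T),1\big).
$$

\emph{Case 1: $\iota$ is constant.} This covers WIP, for which $\iota=1$, and LIP, for which $\iota=0$ by \eqref{gammaT}. Take the classes of Section~\ref{sec:example}. At the critical weights all due arms have index $\iota$, overdue arms have larger indices and early arms have smaller ones.

Keep the critical weight for $\B_{18}$ and raise the other weights slightly. Do this from the highest rank downwards, making each increase so small that the index of the due arms stays below that of the preceding class. This is possible because $\I$ is continuous and strictly increasing in $w$. If all increases are small enough, overdue arms still precede due arms, due arms still precede early arms, and \eqref{nd1} holds. Only the ages $T_k-1$, $T_k$ and $T_k+1$ have to be checked here, by monotonicity in $x$. The instance is now nondegenerate, so $\lambda_*=1$ and the index policy is ordered for large $N$. The same choices can be made for two rules at once, in particular for WIP and LIP.

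Suppose that $J_N-J_N^*=o(N)$ along a subsequence, and take $\tau$ from Lemma~\ref{lem:necessary}(b). Its conclusions hold at $\tau-1$ too. So the mass probed outside $\B_{18}$ at time $\tau-1$ tends to its value at $z^*$, and by the budget constraint so does the mass probed in $\B_{18}$. By the law of large numbers, the due mass of $\B_{18}$ at time $\tau$ tends to $b_{18}+\delta$. Hence $Z_\tau\to z^*$ in probability, and $P(Z_\tau\in\A)\to1$. Since the horizons $n_N$ can be taken arbitrarily large, this contradicts Theorem~\ref{thm:rare}.\\

\emph{Case 2: $\iota(p_1,T_1)<\iota(p_2,T_2)$ for two pairs.} Here the rule is already wrong at equilibrium. Let class $2$ have success probability $p_2$ and weight $w^\circ(p_2,T_2)$. Let class $1$ have success probability $p_1$ and a weight slightly above $w^\circ(p_1,T_1)$, so that it satisfies \eqref{nd1} and its due arms still have a smaller index than those of class $2$. Add two classes satisfying \eqref{nd1}, one with threshold $1$ and one with probing rate below $\alpha$. Give classes $1$ and $2$ small proportions, and divide the rest between the other two so that \eqref{nd2} holds with $k_*=2$.

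Suppose again that $J_N-J_N^*=o(N)$ along a subsequence. By Lemma~\ref{lem:necessary}(b), with probability tending to $1$ some due arm of class $1$ is probed at time $\tau$. Then all due and overdue arms of class $2$ are probed. So each arm of class $2$ is either probed at $\tau$ or had a success in the preceding $T_2-1$ slots. Let $Y_t$ be the number of probes of class $2$ at time $t$. Taking expectations gives
$$
\beta_2\le\big(1+p_2(T_2-1)\big)\,E[Y_\tau]/N+o(1).
$$
But the same lemma gives $E[Y_\tau]/N\to\alpha-\sum_{k\ne2}\beta_k\rho_k(T_k)$, and this contradicts \eqref{nd2}.
\end{proof}

\begin{remark}
The failure in Case 1 cannot be detected near the equilibrium. Close to $z^*$, the mean field map acts on each non-neutral class by a fixed ergodic matrix, and the next state of $\B_{18}$ is an affine function of the current states of the other classes. Hence $z^*$ is locally exponentially stable. On the other hand, the deterministic part of the proof of Lemma~\ref{lem:stay} shows that the mean field orbit from $z(0)$ never enters $\A$. So the global attractor hypothesis is false for the multi-class restart model, under both WIP and LIP.
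\end{remark}

\section{Conclusion}

We have shown that neither the Whittle nor the Lagrangian index policy is asymptotically optimal for the restart model with unreliable probes, and that the same is true of every continuous monotone index computed from the arm and the Lagrange multiplier. Indexability, threshold structure, nondegeneracy and local stability together do not imply asymptotic optimality, even for the weighted age of information.

The result is qualitative. The example for WIP and LIP has a very large number of classes, widely different weights and a very small gap, so it does not conflict with the good performance reported in simulations. We do not know the smallest number of classes for which these policies fail, whether they can fail with equal weights as in \cite{Kriouile,Maatouk}, or how large their limiting relative gap can be.

\section{Appendix: A Policy that Attains the Relaxed Bound}

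We prove that $J_N^*\le J_N^{\rel}+o(N)$ on a nondegenerate instance. The policy follows simulated arms, an idea taken from Hong et al.\ \cite{Hong1}.

Fix a small $\eta>0$. Give each non-neutral arm its threshold $T_k$. By \eqref{nd2}, we can divide the neutral arms between the thresholds $T_{k_*}$ and $T_{k_*}+1$ so that the probing rates of all arms add up to $M-\eta N+O(1)$. Simulate independent stationary \emph{virtual} arms with these thresholds. Each threshold is optimal at price $1$, so their expected cost per slot is $J_N^{\rel}+\eta N+O(1)$.

If at most $M$ virtual arms are probed in a slot, probe the corresponding real arms and complete the budget arbitrarily. Otherwise call the slot an \emph{overflow}, and probe $M$ of the corresponding real arms, chosen uniformly. When both versions of an arm are probed, the virtual arm uses the outcome of the real probe. When only the virtual arm is probed, its outcome is simulated. The virtual arms remain independent and stationary, so by Hoeffding's inequality a slot is an overflow with probability at most $e^{-\eta^2N}$ for large $N$.

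For $t\ge h$, a real age exceeds the virtual one only if the virtual age exceeds $h$ or one of the last $h$ slots was an overflow. The probability of this tends to $0$ as $N\to\infty$ and then $h\to\infty$.

Moreover, each virtual arm is probed in every block of $\max_kT_k+1$ slots. Given the past, the first such probe resets the real arm with probability at least $p_iM/N$. So in the long run the real ages have geometric tails, uniformly in $N$. Since $c$ grows subexponentially, $\limsup_tE[c(X^i_t)^2]$ is bounded uniformly in $i$ and $N$. By the Cauchy--Schwarz inequality, the long-run real cost exceeds the virtual cost by at most $o(N)$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
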